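# Certifiable Partial Transportability for Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial transportability bounds the risk of a predictor in an unseen domain, using source data and a selection diagram. The general results of Jalaldoust, Bellot and Bareinboim concern discrete variables and the large-sample limit. We determine the smallest bound that finite samples can certify, for every selection diagram and any mixture of discrete and continuous variables, with no smoothness assumption on the mechanisms. It is the tight bound of an explicit second diagram, which we call the relay diagram. A finite program gives a bound that is valid at every sample size and converges to this value, and no valid procedure does better. When continuous variables have no children, the limit is the tight bound of the original diagram. For discrete variables the convergence rate is optimal at every instance. We also learn classifiers whose certified risk is asymptotically optimal among all measurable classifiers. Two binary examples show that the earlier canonical program need not be tight and that the earlier likelihood-based estimator need not be consistent.

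## 1 Introduction

A guarantee about an unseen population rests on two things: assumptions that connect it to the populations already studied, and finitely many observations from those populations. Causal transportability expresses the assumptions as a selection diagram, which records the mechanisms that domains have in common [2]. When the diagram and the source distributions leave a target quantity undetermined, one can still ask for its largest possible value.

Jalaldoust, Bellot and Bareinboim [1] call this task partial transportability. Building on canonical models [3, 5], they state that a finite program yields the tight bound (their Theorem 1). They also state that likelihood-constrained neural models recover it in large samples (Theorem 2), and that it can be used to find the best worst-case classifier (Theorem 3). All three statements are for discrete variables. For continuous variables in general diagrams, the closest result we know is that of Tan, Blanchet and Syrgkanis [7], who study causal effects under Lipschitz mechanisms. Without smoothness, inference is known to be impossible in particular diagrams [14, 15, 16].

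These results leave open how much a general diagram can guarantee from data. We answer this question as follows.

- **Sections 2 & 3.** We show that the program in [1, Theorem 1] can exceed the tight bound by almost the whole range of the loss. We replace it with a canonical model that describes exactly the binned distributions of any selection diagram, including diagrams with continuous variables (Theorem 1).
- **Section 4.** Our main result (Theorem 2) identifies the best certifiable bound, gives an estimator that reaches it, and proves a matching lower bound at every sample size. We then obtain exact rates for discrete variables (Proposition 1), tight bounds under smoothness (Proposition 2), and optimal classifiers (Theorem 3).

**Preliminaries.** The domains are $I=\{1,\dots,K,*\}$, where $*$ is the target. A selection diagram $\mathcal G$ consists of:

- a directed acyclic graph on a finite set $\mathbf V$, with parent sets $Pa_V$;
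- a finite set $E$ of latent variables, and a nonempty subset $E_V\subseteq E$ for each $V$;
- for each $V$, an equivalence relation $\sim_V$ on $I$, which says which domains share the mechanism of $V$.

In the notation of [1], $\sim_V$ is generated by the pairs $(i,j)$ with $V\notin\Delta_{ij}$, and there is one latent for each bidirected clique, singletons included.

**Definition 1 (System).** A $\mathcal G$-system $M$ consists of independent standard Borel variables $(U_e)_{e\in E}$ and measurable assignments $V\gets f_V^i(Pa_V,U_{E_V})$, with $f_V^i=f_V^j$ whenever $i\sim_V j$. Its law in domain $i$ is $P_M^i$. □

Using the same latent law in every domain loses nothing. Each latent can be generated from a uniform variable by a map that depends only on its law, and this map can be absorbed into the mechanisms.

Write $\mathbf V=\mathbf D\cup\mathbf C$. A *discrete* variable $V\in\mathbf D$ has a finite state space $\Omega_V$ with uniform measure $\lambda_V$. A *continuous* variable $V\in\mathbf C$ has a standard Borel state space with an atomless probability measure $\lambda_V$; it may be a vector or an image. Put $\Omega=\prod_V\Omega_V$ and $\lambda=\prod_V\lambda_V$.

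For each continuous $V$, fix successively finer finite Borel partitions $\Pi_{V,m}$ that separate points and whose cells have positive measure. Dyadic cubes are an example. For discrete $V$ the cells are singletons. The product partition $\Pi_m$ has $s_m$ cells, and $[P]_m$ is the vector of cell probabilities of $P$.

We observe $n$ independent samples from each law in $\mathbb P=(P^1,\dots,P^K)$, and we wish to bound the target mean of a Borel function $\psi:\Omega\to[0,1]$. We assume:

**(A1)** Some $\mathcal G$-system entails $\mathbb P$, and each source law has a density with respect to $\lambda$.

**(A2)** The largest oscillation $\omega_m$ of $\psi$ on a cell of $\Pi_m$ tends to zero.

Densities are needed only for the lower bounds. For discrete variables, both the density condition and (A2) are automatic. (A2) also covers continuous losses on cubes, and the 0–1 loss of a classifier whose decision regions are unions of cells. The partitions may be chosen to suit the classifier. Example 4 shows that (A2) cannot be dropped.

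## 2 Risk Certification through Partial Transportability

The tight bound is
$$q(\psi)=\sup\{\mathbb E_{P_M^*}\psi:\ M\text{ is a }\mathcal G\text{-system entailing }\mathbb P\}.$$
The program in [1, Theorem 1] gives each domain its own distribution over response variables $(R_V)_V$. It fits the source laws and equates the marginal law of $R_V$ across domains that share the mechanism of $V$. (We read its data constraint as ranging over the sources, since $P^*$ is unknown.) The resulting bound is valid but need not be tight.

**Example 1 (Marginal constraints lose information).** Let binary $X,Z,Y$ share a latent, with no directed edges. Source 1 differs from the target only at $Y$, and source 2 only at $X$. In both sources, $Z$ is a fair bit and $X,Y$ are copies of $Z$, each flipped independently with probability $\delta$.

The target inherits the law of $(X,Z)$ from source 1 and that of $(Z,Y)$ from source 2. Hence $h(x)=x$ has target risk at most $2\delta$. In the program of [1], $R_V=V$, and the target is only required to have uniform marginals. The program therefore returns $1$. □

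Continuous variables raise a second difficulty: samples may be unable to certify the tight bound.

**Example 2 (A continuous covariate).** Take $W\to A\to Y$ and $W\to Y$, with no confounding and with only $A$ shifting. In the single source, $W$ is uniform on $[0,1]$, $A$ is a fair bit, $Y\sim\mathrm{Bern}(\delta)$, and the three are independent. For $\psi=\mathbf 1\{Y=1\}$ we have $q=\delta$.

Now colour many short intervals of $[0,1]$ with random bits. Let $A$ equal the colour of $W$ in the source, and the opposite bit in the target. Let $Y\sim\mathrm{Bern}(\delta)$ when $A$ equals the colour, and $Y=1$ otherwise. If the intervals are short enough, the source samples are almost indistinguishable from the original ones. Yet the target mean is $1$. This is the phenomenon of Robins and Ritov [14]. □

**Definition 2 (Certificate).** A system is *regular* if its laws in all domains have densities bounded away from $0$ and $\infty$. A *level-$\alpha$ certificate* is a statistic $T$ of the source samples such that $\Pr_M(T\ge\mathbb E_{P_M^*}\psi)\ge1-\alpha$ for every regular $\mathcal G$-system $M$. □

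Requiring validity only for regular systems strengthens our lower bounds. Our own certificates are valid for all systems.

In Example 2, the fine digits of $W$ carry a message to its children. The next definition lets every continuous variable pass on all of its inputs in this way.

**Definition 3 (Relay diagram).** The relay diagram $\bar{\mathcal G}$ has the same variables and latents as $\mathcal G$. Its parent sets, latent sets and sharing relations are defined in topological order. With $W$ ranging over $Pa_V\cap\mathbf C$,
$$\overline{Pa}_V=(Pa_V\cap\mathbf D)\cup\bigcup_W\overline{Pa}_W,\qquad \bar E_V=E_V\cup\bigcup_W\bar E_W,$$
$$i\approx_V j\iff i\sim_V j\ \text{ and }\ i\approx_W j\text{ for every such }W.$$
We write $\bar q(\psi)$ for the tight bound over $\bar{\mathcal G}$-systems entailing $\mathbb P$. □

Continuous variables have no children in $\bar{\mathcal G}$. Substituting mechanisms into one another shows that $\bar q\ge q$.

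If continuous variables have no children in $\mathcal G$, then $\bar{\mathcal G}=\mathcal G$ and $\bar q=q$. This covers all discrete problems. It also covers the Colored MNIST task of [1], where the only observed continuous variable is the coloured image.

In Example 2, the relay diagram confounds $A$ with $Y$, and $\bar q=1$. A continuous parent can also cost nothing. In the unconfounded chain $A\to W\to Y$ with only the binary $A$ shifting, both diagrams give $\max_a\mathbb E_{P^1}[\psi\mid a]$, provided both values of $A$ occur in the source.

## 3 Canonical Models for the Relay Diagram

Example 1 suggests generating all domains from one set of latents. Example 2 suggests using the relay diagram once variables are binned.

**Definition 4 (Canonical system).** A level-$m$ canonical system is a $\bar{\mathcal G}$-system in which each $V$ takes values in the finite set $\Pi_{V,m}$, and each latent takes at most $(K+1)s_m$ values. The set of tuples $Q=(Q^i)_{i\in I}$ entailed by such systems is $\mathcal Q_m$. □

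There are finitely many choices of mechanisms, and for each choice $Q$ is polynomial in the latent probabilities. So $\mathcal Q_m$ is compact and semialgebraic. Define the Hellinger distance between source tuples by
$$H(Q,Q')^2=\sum_{i=1}^K\sum_{c\in\Pi_m}\Big(\sqrt{Q^i(c)}-\sqrt{Q'^i(c)}\Big)^2 .$$
With $\psi_m(c)=\sup_c\psi$, consider the finite program
$$\Phi_m(\mathbb P,r;\psi)=\max\Big\{\sum_{c\in\Pi_m}\psi_m(c)\,Q^*(c):\ Q\in\mathcal Q_m,\ H(Q,[\mathbb P]_m)\le r\Big\}.\tag{1}$$
Its value is taken to be $1$ if it is infeasible.

**Theorem 1 (Exact canonical models).** *For every selection diagram:*

*(a) The binned tuples $([P_M^i]_m)_{i\in I}$ of $\mathcal G$-systems form exactly the set $\mathcal Q_m$. The same holds for $\bar{\mathcal G}$-systems.*

*(b) $\Phi_m(\mathbb P,r;\psi)\ge\bar q(\psi)$ for all $m$ and all $r\ge0$. If $m_n\to\infty$ and $r_n\to0$, then $\Phi_{m_n}(\mathbb P,r_n;\psi)\to\bar q(\psi)$.*

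*In particular, if all variables are discrete, then $\Phi_1(\mathbb P,0;\psi)=q(\psi)$.* □

In words, the relay diagram retains exactly the assumptions that survive binning, and finer bins recover its tight bound. All proofs are in Appendix C.

## 4 Optimal Certificates for Partial Transportability

With samples in place of distributions, [1, Theorem 2] maximizes the target mean among models of maximum likelihood. This can produce a false guarantee, because $q$ may be discontinuous even at positive distributions.

**Example 3 (Maximum likelihood is inconsistent).** For each $0<\delta\le0.1$, there is a system with three binary variables, three sources and positive laws in all domains, in which a fixed classifier has target risk at least $1-3\delta$. With probability bounded away from zero as $n\to\infty$, every maximum-likelihood system gives that classifier target risk below $4\delta$. Appendix A has the construction. □

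We therefore keep every model that lies within sampling error of the data. Let $\hat{\mathbb P}$ be the empirical source laws, choose a resolution $m_n$, and set
$$r_n^2=\frac{2\,\big(Ks_{m_n}+\log(1/\alpha)\big)}{n},\qquad T_n(\psi)=\Phi_{m_n}(\hat{\mathbb P},r_n;\psi).$$
In limit statements, $m_n\to\infty$ slowly enough that $r_n\to0$. Subject to this condition, $\alpha$ may tend to zero with $n$.

**Theorem 2 (The optimal certificate).** *For every selection diagram, the following hold under (A1) and (A2).*

*(a) There are nonrandom numbers $\eta_n\to0$ such that, for every $n$, with probability at least $1-\alpha$,*
$$\mathbb E_{P^*}\psi\ \le\ \bar q(\psi)\ \le\ T_n(\psi)\ \le\ \bar q(\psi)+\eta_n .$$
*The numbers $\eta_n$ depend on $\mathcal G$, $\mathbb P$ and $\psi$. A single event of probability at least $1-\alpha$ serves for all $\psi$.*

*(b) For every $n$, every level-$\alpha$ certificate $T$ satisfies*
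$$\Pr\nolimits_{\mathbb P}\big(T\ge\bar q(\psi)\big)\ge1-\alpha .$$ □

In words, $\bar q$ is exactly the best bound that data can support. Part (b) holds at every $\mathbb P$, so even a certificate designed for one particular instance cannot improve on it. If continuous variables have no children, then taking $\alpha=n^{-2}$ makes $T_n$ converge almost surely to the tight bound $q$.

### 4.1 Rates and Smoothness

For discrete variables, the same estimator also has the best possible rate, although it does not use knowledge of that rate.

**Proposition 1 (Instance-optimal rates).** *Let all variables be discrete, fix $\alpha$, and put $w(r)=\Phi_1(\mathbb P,r;\psi)-q$. Either $w$ vanishes near $0$, or $w(r)\sim ar^\gamma$ as $r\downarrow0$, with $a>0$ and rational $\gamma>0$.*

*In the first case, $T_n=q$ with probability at least $1-\alpha$ for all large $n$. In the second case:*

- *$0\le T_n-q=O(n^{-\gamma/2})$ with probability at least $1-\alpha$.*
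- *For every $t>0$, every level-$\alpha$ certificate satisfies $T-q\ge w(t/\sqrt n)=\Theta(n^{-\gamma/2})$ with probability at least $1-\alpha-t$.*

*On a relatively open dense set of realizable source tuples, $w(r)=O(r)$, so the error is $O(n^{-1/2})$.* □

When $\bar q>q$, Theorem 2 shows that further assumptions are necessary. Smoothness in the observed parents is enough to make the corresponding tight bound estimable, with no condition on the latents.

Suppose each $\Omega_V$ is a compact metric space. Call a system *$L$-Lipschitz* if each $V$ is drawn, using private noise, from a kernel $k_V^i(\cdot\mid pa_V,u_{E_V})$ that is $L$-Lipschitz in $pa_V$ for the Wasserstein distance $W_1$. Kernels must agree when $i\sim_V j$. Let $q_L$ be the tight bound over these systems. Let $b_n=\sup_P\mathbb E\,W_1(\hat P,P)$, where $\hat P$ is the empirical law of $n$ draws from a law $P$ on $\Omega$.

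**Proposition 2 (Smooth mechanisms).** *Let $\psi$ be continuous, fix $\alpha$, and suppose the true system is $L$-Lipschitz. Let $T_n^L$ be the largest target mean among $L$-Lipschitz systems with $\sum_{i\le K}W_1(P_M^i,\hat P^i)\le Kb_n/\alpha$. Then $q_L\le T_n^L\le q_L+\eta_n$ with probability at least $1-\alpha$, for nonrandom $\eta_n\to0$.* □

### 4.2 Certificates for the Optimization of Classifiers

Let $Y$ be discrete, let $\mathbf X\subseteq\mathbf V\setminus\{Y\}$, and let the loss $\mathcal L$ take values in $[0,1]$. A classifier is any measurable kernel $h(y'\mid\mathbf x)$, so randomization is allowed. Put
$$\psi_h(\mathbf x,y)=\sum_{y'}h(y'\mid\mathbf x)\,\mathcal L(y,y'),\qquad R_P(h)=\mathbb E_P\psi_h,\qquad \bar v=\inf_h\bar q(\psi_h).$$
The infimum includes classifiers whose loss violates (A2).

Let $\mathcal H_m$ be the set of classifiers that are constant on the level-$m$ cells of $\mathbf X$. Let $\hat h_n$ minimize the convex function $h\mapsto T_n(\psi_h)$ over $\mathcal H_{m_n}$, and let $\hat v_n$ be the minimum.

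**Theorem 3 (Optimal certified domain generalization).** *Assume only (A1).*

*(a) With probability at least $1-\alpha$,*
$$R_{P^*}(\hat h_n)\le\bar q(\psi_{\hat h_n})\le\hat v_n\le\bar v+\eta_n$$
*for nonrandom $\eta_n\to0$.*

*(b) Suppose a procedure maps the data $D$ measurably to a classifier $h_D$ and a number $T\ge0$. Suppose that $\Pr_M(R_{P_M^*}(h_D)\le T)\ge1-\alpha$ for every regular $\mathcal G$-system $M$. Then $\mathbb E_{\mathbb P}T\ge\bar v-\alpha$.* □

In words, $\bar v$ is the smallest risk that a learner can promise with high confidence, and $\hat h_n$ reaches it in the limit. If continuous variables have no children, $\bar v$ is the minimax risk for $\mathcal G$ itself.

## 5 Conclusion

The best risk guarantee that a selection diagram and samples can support is the tight bound of the relay diagram. Finite canonical programs converge to this bound, certify it at every sample size, and yield optimal classifiers. When the relay diagram gives a larger bound than the original diagram, more data cannot close the gap, and an additional assumption such as smoothness is required.

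# Appendix

## A Additional Examples and Details

**Example 3 (continued).** The variables $A,C,Y$ are binary, with no directed edges. One latent enters $A$ and $Y$, and an independent latent enters $C$ and $Y$. With subscripts naming mechanisms, the domains observe
$$1:(A_1,C_1,Y),\quad 2:(A_2,C_2,Y),\quad 3:(A_3,C_1,Y),\quad *:(A_3,C_2,Y).$$
Let $e_i$ be the error probability of the classifier $A\oplus C$ in domain $i$.

*The true system.* The pair $(A_1,A_2)$ is $(0,0)$ with probability $\delta$, and is otherwise uniform on $\{(0,1),(1,0)\}$. The bit $A_3$ is $A_1$ flipped independently with probability $\delta$. The bit $C_1$ is fair, and independently of it $C_2=C_1$ with probability $\delta$. Finally,

- $Y=C_1$ if $C_1=C_2$;
- $Y=A_1\oplus C_1$ if $C_1\ne C_2$ and $A_1\ne A_2$;
- $Y$ is a fair coin otherwise.

By symmetry $P^1=P^2$. In source 1, each value of $(A,C)$ occurs together with an error with probability $\delta(1-\delta)/4$, and also occurs without error. So $P^1$ is positive and $e_1=e_2=\delta(1-\delta)$. The independent flip makes $P^3$ and $P^*$ positive, and $e_3<2\delta$. The error indicators of domains $3$ and $*$ differ exactly when $C_1\neq C_2$. Hence $e_*\ge1-3\delta$.

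*An inequality for all systems.* In any system for this diagram, put $s=\Pr(A_1=A_2)$ and $t=\Pr(C_1=C_2)$. Define the observable quantities
$$x=P^1(A=0)+P^2(A=0)-1,\qquad y=P^1(Y=C)+P^2(Y=C)-1,$$
$$z=e_1+e_2,\qquad g=(1-2z)-(1-2x)(1-2y).$$
The union bound gives $s\ge x$ and $t\ge y$. The error indicators of sources 1 and 2 differ exactly when $A_1\oplus A_2\ne C_1\oplus C_2$. By independence $s+t-2st\le z$, that is,
$$(1-2s)(1-2t)\ge1-2z.$$
Suppose $z<1/2$ and $g>0$. If both factors were positive, their product would be at most $(1-2x)(1-2y)<1-2z$. So both are negative, which gives $1-t\le z$. Therefore
$$z<\tfrac12\ \text{ and }\ g>0\quad\Longrightarrow\quad e_*\le e_3+z.\tag{2}$$
At the true laws, $x=y=\delta$, $g=0$ and $e_3+z<4\delta$.

*Sampling.* Obtain $P_\theta$ from $P^1$ by moving a small mass $\theta$ from the error outcome to the correct outcome, at each value of $(A,C)$. Consider the system with $A_2=A_1$ and $C_2=C_1$, with $A_1,C_1,A_3$ as before, and with $Y$ drawn from $P_\theta(y\mid A_1,C_1)$. Its source tuple $\mathbb P_\theta$ is affine in $\theta$, with $\mathbb P_0=\mathbb P$. The move leaves $x$ and $y$ unchanged and lowers $z$ by $8\theta$, so $g(\mathbb P_\theta)=16\theta$.

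Take $\theta=n^{-1/2}$. For each $\kappa>0$, the central limit theorem shows that the event $\|\hat{\mathbb P}-\mathbb P_\theta\|\le\kappa\theta$ has positive limiting probability. On this event, any maximum-likelihood source tuple $\tilde{\mathbb P}$ satisfies
$$\sum_i\mathrm{KL}(\hat P^i\|\tilde P^i)\le\sum_i\mathrm{KL}(\hat P^i\|P_\theta^i)=O(\kappa^2\theta^2).$$
Pinsker's inequality gives $\|\tilde{\mathbb P}-\mathbb P_\theta\|=O(\kappa\theta)$. Since $g$ is Lipschitz, $g(\tilde{\mathbb P})>0$ for a small fixed $\kappa$. By (2), for large $n$ every system entailing $\tilde{\mathbb P}$ has target risk below $4\delta$.

A system that maximizes each source likelihood separately also maximizes the joint likelihood. So on this event, the program of [1, Theorem 2] with fully expressive networks is either infeasible or has value below $4\delta$. □

**Example 4 (Condition (A2) is needed).** Take $Z,W_1,W_2\in[0,1]$ and a binary $B$, with no directed edges. One latent enters $Z$ and $B$. Another enters $B,W_1,W_2$. Source 1 differs from the target only at $W_2$, and source 2 only at $W_1$. In source $i$, the three continuous variables are independent and uniform, and $B=\mathbf 1\{W_i<Z\}$.

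Any compatible target has $\mathbf 1\{W_1<Z\}=\mathbf 1\{W_2<Z\}$ almost surely, with $Z$ uniform and independent of $(W_1,W_2)$. Thus $W_1=W_2$ almost surely, and $\bar q=q=0$ for $\psi=\mathbf 1\{W_1<W_2\}$. A compatible system is obtained by letting both target mechanisms output one uniform variable $\xi$, and letting the source-specific mechanisms output independent uniforms.

Now change the target mechanism of $W_2$ to $\xi+\delta\xi'\bmod1$, with $\xi'$ a fresh uniform. The source laws move by at most $2\delta$ in total variation, while the target mean becomes at least $1-\delta$. All densities are bounded, and resampling each variable with a small probability makes the system regular. Letting $\delta$ and the resampling probability tend to zero, every certificate satisfies $\Pr_{\mathbb P}(T\ge1)\ge1-\alpha$. □

## B Extended Related Work

**Canonical models.** The reduction to finite latents in Lemma 1 is the Carathéodory argument of [4]; see also [5, 6]. Sharing mechanisms over common latents already appears in the neural formulation of [1]. The purely discrete case of Theorem 1(a) combines these two known ideas. For discrete diagrams, recent work characterizes when one linear program suffices, in components with at most two latents [8], and improves neural optimization [9]. Partial transportability has also been applied to representation learning [12] and to decision making [13].

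**Continuous variables.** Saporta [10] gives Bayesian bounds when the confounded component of each treatment, together with its parents, is finite. Zhang [11] uses Lipschitz continuity in the contextual-bandit diagram. Tan et al. [7] assume that mechanisms are Lipschitz in both parents and latents. They show that the limit points of their neural estimator lie between the true value and the bound for a larger Lipschitz constant. They also show by example that the estimator can fail without regularization. Proposition 2 needs no smoothness in the latents and gives convergence to the tight bound, although it optimizes over systems rather than networks.

**Techniques.** Hiding information in the fine structure of a continuous variable is the idea behind [14, 15, 16]. Lemma 2 carries it out in an arbitrary multi-domain diagram. Theorem 2(a) supplies the converse, that such hiding is the only obstacle. Lemma 3 uses copies of latents, as in inflation [17], together with the link between limits and exchangeable arrays [23]. Relaxing constraints by the sampling error is standard [6, 7, 21], as is deriving rates from a Hellinger modulus [22]. To our knowledge, the relay diagram and the resulting exact characterizations in Theorems 1–3 are new.

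## C Proofs

For a law $Q$ on $\Pi_m$, its *histogram* is the law on $\Omega$ that draws a cell $c$ from $Q$ and then a point from $\lambda(\cdot\mid c)$. If $P$ has a density, martingale convergence shows that the histogram of $[P]_m$ tends to $P$ in total variation. We also use the standard inequalities $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.

### C.1 Proof of Theorem 1

**Lemma 1.** *Every $\mathcal G$-system has the same laws as some $\bar{\mathcal G}$-system. The binned tuple of every $\bar{\mathcal G}$-system lies in $\mathcal Q_m$.*

*Proof.* In topological order, substitute the mechanisms of continuous parents into those of their children. The resulting mechanism of $V$ reads only $\overline{Pa}_V$ and $U_{\bar E_V}$. It depends on the domain only through its $\approx_V$-class. This proves the first claim.

In a $\bar{\mathcal G}$-system, continuous variables have no children, so we may replace their outputs by their cells. Fix a latent $U_e$. The binned tuple is the mean of its conditional value given $U_e$, and these conditional values lie in an affine space of dimension $(K+1)(s_m-1)$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. By Carathéodory's theorem, we can therefore replace the law of $U_e$ by a law on at most $(K+1)s_m$ points without changing the tuple. Do this for each latent in turn. ∎

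**Lemma 2 (Relaying).** *Let $Q\in\mathcal Q_m$, $J\in\mathbb N$ and $\varepsilon>0$. There is a finite family of $\mathcal G$-systems $M_\sigma$ with the following properties.*

*(i) Each $M_\sigma$ has binned tuple $Q$.*

*(ii) Choose $\sigma$ uniformly, and then make $J$ independent draws from any prescribed domains of $M_\sigma$. Their joint law is within $\varepsilon$ in total variation of independent draws from the corresponding histograms of $Q$.*

*(iii) The laws of each $M_\sigma$ are total-variation limits of the laws of regular $\mathcal G$-systems.*

*Proof.* Fix a canonical system entailing $Q$. Define finite sets of *records* in topological order:
$$\mathcal A_V=(I/\!\sim_V)\times\Omega_{Pa_V\cap\mathbf D}\times\prod_{e\in E_V}\Omega_{U_e}\times\prod_{W\in Pa_V\cap\mathbf C}\mathcal A_W .$$
A run of the canonical system in domain $i$ gives each $V$ a record. It lists the $\sim_V$-class of $i$, the values of the discrete parents and latents of $V$ in $\mathcal G$, and the records of its continuous parents.

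By induction on Definition 3, this record determines the $\approx_V$-class of $i$, the values of $\overline{Pa}_V$, and $U_{\bar E_V}$. So there is a map $g_V:\mathcal A_V\to\Pi_{V,m}$ that returns the canonical output on every run. Define it arbitrarily on records that no run produces.

Let $N$ be an integer. For each continuous $W$, cut each cell $c\in\Pi_{W,m}$ into $N|\mathcal A_W|$ Borel pieces of equal $\lambda_W$-measure. Let $\sigma_{W,c}$ be a bijection from $\mathcal A_W\times\{1,\dots,N\}$ to these pieces, and let $\sigma$ be the collection of all these bijections.

In $M_\sigma$, variable $V$ acts as follows.

1. For each continuous parent, it finds the piece containing that parent's value, and inverts $\sigma$ to read a record.
2. It assembles its own record $a$.
3. If $V$ is discrete, it outputs $g_V(a)$.
4. If $V$ is continuous, it draws $\ell$ uniformly from $\{1,\dots,N\}$. It then outputs a point drawn from $\lambda_V$ conditioned on the piece $\sigma_{V,g_V(a)}(a,\ell)$.

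The fresh randomness of $V$ is appended to one of the latents in $E_V$. The domain enters only through its $\sim_V$-class, so $M_\sigma$ is a $\mathcal G$-system. By induction, all records are read correctly and all cells agree with the canonical run. This proves (i).

For (ii), condition on the canonical latents of the $J$ draws. They fix all records and cells, and they are independent of $\sigma$. For each continuous variable, the $J$ indices $\ell$ are distinct except with probability at most $J^2/(2N)$. Given distinct indices, the pieces selected in each cell form a uniform sample without replacement, independently across cells and variables.

Sampling with replacement has the same law conditional on there being no repeat, and a repeat has probability at most $J^2/(2N)$ per variable. Sampling with replacement yields exactly the histogram draws. The total variation distance is therefore at most $|\mathbf C|J^2/N$, which is below $\varepsilon$ for large $N$.

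For (iii), let each variable independently, with probability $\tau$, output a fresh draw from $\lambda_V$. Each law moves by at most $|\mathbf V|\tau$. Given the canonical latents and its parents, each variable now has a density between $\tau$ and a finite constant. So the modified system is regular. ∎

Lemmas 1 and 2(i) prove Theorem 1(a). For part (b), we must pass to a limit while keeping the latents independent.

We use the Aldous–Hoover theorem in the following form [18, Corollary 7.23]. Let $(Z(\mathbf j))_{\mathbf j\in\mathbb N^E}$ be an array with values in a standard Borel space, whose law is invariant under separate permutations of each index. Then the array is equal in law to
$$\Big(F\big((\xi_{S,\mathbf j_S})_{S\subseteq E}\big)\Big)_{\mathbf j}\tag{3}$$
for some measurable $F$ and independent uniform variables $\xi_{S,\mathbf j_S}$.

**Lemma 3 (Compactness).** *Let $\mathcal Z_V$ be compact metrizable spaces, and let $E_V\subseteq E$. The set of laws of $(F_V(U_{E_V}))_V$, over independent latents and measurable maps $F_V$ into $\mathcal Z_V$, is weakly compact.*

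*Proof.* Take a sequence of such models. In each, draw independent copies $U_{e,1},U_{e,2},\dots$ of every latent, and form the array $Z_V(\mathbf j)=F_V((U_{e,j_e})_{e\in E_V})$. The array space is compact and metrizable, so the array laws converge along a subsequence. The limit inherits three weakly closed properties:

1. It is invariant under separate permutations of the indices.
2. $Z_V(\mathbf j)=Z_V(\mathbf j')$ almost surely whenever $\mathbf j$ and $\mathbf j'$ agree on $E_V$.
3. $Z(\mathbf 1)$ and $Z(\mathbf 2)$ are independent, where $\mathbf 1$ and $\mathbf 2$ are the constant indices.

Represent the limit by (3), and write $\xi_S=\xi_{S,\mathbf 1_S}$.

Let $\mathbf j'$ equal $1$ on $E_V$ and $2$ elsewhere. Given $(\xi_S)_{S\subseteq E_V}$, the variables $Z_V(\mathbf 1)$ and $Z_V(\mathbf j')$ are independent and identically distributed. By property 2 they are also equal. Their conditional law is therefore a point mass, so
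$$Z_V(\mathbf 1)=G_V\big((\xi_S)_{S\subseteq E_V}\big)\quad\text{almost surely}$$
for some measurable $G_V$.

Given $\xi_\emptyset$, the variables $Z(\mathbf 1)$ and $Z(\mathbf 2)$ are independent and identically distributed. For continuous $\varphi$, property 3 gives
$$\operatorname{Var}\big(\mathbb E[\varphi(Z(\mathbf 1))\mid\xi_\emptyset]\big)=\operatorname{Cov}\big(\varphi(Z(\mathbf 1)),\varphi(Z(\mathbf 2))\big)=0 .$$
Applying this to a countable dense family of $\varphi$, we can fix a value of $\xi_\emptyset$ without changing the law of $(G_V)_V$.

Finally, choose an element $e(S)\in S$ for each nonempty $S$, and put $U_e=(\xi_S:e(S)=e)$. These latents are independent. If $S\subseteq E_V$, then $e(S)\in E_V$, so $G_V$ is a function of $U_{E_V}$. The limit law thus has the required form. ∎

**Completing the state spaces.** Let $\Omega_V^+$ be the space of nested sequences of cells, one from each $\Pi_{V,m}$. It is compact and metrizable, and each cell corresponds to a set that is both open and closed. The natural map $\Omega_V\to\Omega_V^+$ is a Borel injection. By the Lusin–Souslin theorem, it identifies $\Omega_V$ with a Borel subset of $\Omega_V^+$.

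Let $\rho_k:\Omega_V^+\to\Omega_V$ fix $\Omega_V$ and send every other point to a chosen representative of its level-$k$ cell. We apply $\rho_k$ coordinatewise.

Let $\mathcal Q^+$ be the set of law tuples of $\bar{\mathcal G}$-systems on the completed spaces. Let $\mathcal T$ be the set of target laws of those tuples whose sources equal $\mathbb P$.

**Lemma 4.** *The sets $\mathcal Q^+$ and $\mathcal T$ are weakly compact. If $P\in\mathcal T$, then its image under $\rho_k$ has the same level-$k$ cell probabilities, and is the target law of a $\bar{\mathcal G}$-system on $\Omega$ entailing $\mathbb P$.*

*Proof.* All parents in $\bar{\mathcal G}$ are discrete. So the response table $Z_V=(f_V^i(pa,U_{\bar E_V}))_{i,pa}$ lies in a finite power of $\Omega_V^+$. The sharing constraints define a closed subset $\mathcal Z_V$ of that power. Choosing a system amounts to choosing each $Z_V\in\mathcal Z_V$ as a function of $U_{\bar E_V}$. The outcome in each domain is a continuous function of the tables, again because parents are discrete.

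Lemma 3 now shows that $\mathcal Q^+$ is compact, and $\mathcal T$ is a projection of a closed subset of it. Composing the mechanisms with $\rho_k$ affects only childless variables, preserves level-$k$ cells, and preserves the sharing constraints. It leaves the source laws unchanged because they are concentrated on $\Omega$. ∎

*Proof of Theorem 1(b).* Each $\bar{\mathcal G}$-system entailing $\mathbb P$ gives a feasible point of (1), and $\psi\le\psi_m$. Hence $\Phi_m\ge\bar q$.

For the limit, take maximizers of (1) along a subsequence that realizes the upper limit. By part (a), each maximizer is the binned tuple of some $Q_n\in\mathcal Q^+$. Pass to a further subsequence with $Q_n\to Q\in\mathcal Q^+$. The probability of every cell converges.

For fixed $k$ and $m_n\ge k$, we have $\mathrm{TV}([Q_n^i]_k,[P^i]_k)\le r_n$ for each source $i$. So $Q^i$ and $P^i$ agree on all cells and are equal. Thus $Q^*\in\mathcal T$. Since $\psi_{m_n}\le\psi_k$,
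$$\limsup_n\Phi_{m_n}(\mathbb P,r_n;\psi)\le\sum_{c\in\Pi_k}\psi_k(c)\,Q^*(c)\le\bar q+\omega_k ,$$
where the last step uses the system supplied by Lemma 4. Let $k\to\infty$. If all variables are discrete, then (1) does not depend on $m$ and $\bar{\mathcal G}=\mathcal G$, which gives the final claim. ∎

### C.2 Proof of Theorem 2

**Part (a).** Agrawal [19] proves that the empirical law of $n$ draws from a law $P$ on $s$ points satisfies
$$\mathbb E\exp\big(t\,\mathrm{KL}(\hat P\|P)\big)\le(1-t/n)^{-(s-1)}\qquad(0\le t<n).$$
Take $t=n/2$ and multiply over the independent sources. With $m=m_n$, Markov's inequality gives
$$\Pr\big(H([\hat{\mathbb P}]_m,[\mathbb P]_m)>r_n\big)\le2^{K(s_m-1)}e^{-nr_n^2/2}\le\alpha .$$
Outside this event, the triangle inequality yields, for all $\psi$,
$$\Phi_m(\mathbb P,0;\psi)\le T_n(\psi)\le\Phi_m(\mathbb P,2r_n;\psi).\tag{4}$$
Apply Theorem 1(b) with $\eta_n=\Phi_{m_n}(\mathbb P,2r_n;\psi)-\bar q$. The inequality $\mathbb E_{P^*}\psi\le\bar q$ follows from Lemma 1.

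**Part (b).** We first extend the guarantee of a certificate to the systems $M_\sigma$ of Lemma 2. By property (iii), there is a regular system whose laws are within any given $\tau>0$ of those of $M_\sigma$. Hence
$$\Pr\nolimits_{M_\sigma}\big(T\ge\mathbb E_{P^*_{M_\sigma}}\psi-\tau\big)\ge1-\alpha-Kn\tau,$$
and we let $\tau\downarrow0$.

Now fix a $\bar{\mathcal G}$-system entailing $\mathbb P$, with target mean $\theta$, and fix $\varepsilon>0$. Choose $m$ so that $\omega_m\le\varepsilon$ and the histogram of each $[P^i]_m$ is within $\varepsilon/(Kn)$ of $P^i$. Apply Lemma 2 to the binned tuple of this system, with $J=Kn$.

By (i), every $M_\sigma$ has target mean at least $\theta-\varepsilon$. So $\Pr_{M_\sigma}(T\ge\theta-\varepsilon)\ge1-\alpha$ for every $\sigma$. By (ii), the law of the data averaged over $\sigma$ is within $2\varepsilon$ of its law under $\mathbb P$. Therefore
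$$\Pr\nolimits_{\mathbb P}(T\ge\theta-\varepsilon)\ge1-\alpha-2\varepsilon .$$
Let $\varepsilon\downarrow0$, and then let $\theta\uparrow\bar q$. ∎

### C.3 Proof of Proposition 1

We use two facts about semialgebraic functions [20].

- Such a function on $(0,1)$ either vanishes near $0$, or is asymptotic to $ar^\gamma$ with $a\ne0$ and $\gamma$ rational.
- The domain of such a function has a finite partition into $C^1$ submanifolds, on each of which the function is $C^1$.

By the Tarski–Seidenberg theorem, $w$ is semialgebraic. By Theorem 1(b), $w\ge0$ and $w(r)\to0$ as $r\downarrow0$. The first fact then gives the dichotomy, and (4) gives the upper bounds.

For the lower bound, let $\mathbb P'$ be the source tuple of a maximizer of (1) at radius $t/\sqrt n$. The tight bound at $\mathbb P'$ is at least $q+w(t/\sqrt n)$. Squared Hellinger distance is subadditive over products, so the data laws under $\mathbb P$ and $\mathbb P'$ are within $t$ in total variation. Now apply Theorem 2(b) at $\mathbb P'$.

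Finally, the tight bound is a semialgebraic function on the set of realizable source tuples. Partition this set using the second fact. The pieces are locally closed, so the union of their relative interiors is open and dense. Near each point of this union, the tight bound is Lipschitz. Euclidean distance is at most $2H$, so $w(r)=O(r)$ there. ∎

### C.4 Proof of Proposition 2

By the Arzelà–Ascoli theorem, the $L$-Lipschitz maps from $\Omega_{Pa_V}$ to the laws on $\Omega_V$ form a compact space under uniform convergence. Let $\mathcal Z_V$ consist of the $I$-tuples of such maps that respect $\sim_V$. Put $Z_V=(k_V^i(\cdot\mid\cdot,U_{E_V}))_i$.

The joint law generated by a family of kernels depends continuously on that family. This follows by induction in topological order: integrating a Lipschitz test function against uniformly convergent kernels gives uniformly convergent continuous functions. Each $P_M^i$ is the average of this joint law over $(Z_V)_V$. By Lemma 3, the law tuples of $L$-Lipschitz systems therefore form a weakly compact set.

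Let $\Psi(r)$ be the largest target mean in this set subject to $\sum_{i\le K}W_1(P_M^i,P^i)\le r$. Compactness and the continuity of $\psi$ give $\Psi(r)\downarrow q_L$ as $r\downarrow0$.

By Markov's inequality, $\sum_iW_1(\hat P^i,P^i)\le Kb_n/\alpha$ with probability at least $1-\alpha$. On that event, $q_L\le T_n^L\le\Psi(2Kb_n/\alpha)$. Partitioning $\Omega$ into $s$ sets of diameter at most $\varepsilon$ gives $b_n\le2\varepsilon+\operatorname{diam}(\Omega)\sqrt{s/n}$. Hence $b_n\to0$. ∎

### C.5 Proof of Theorem 3

Let $v_k=\min_{h\in\mathcal H_k}\bar q(\psi_h)$. These numbers decrease to a limit $v_\infty\ge\bar v$. We first show that $v_\infty=\bar v$.

For $h\in\mathcal H_k$, Lemma 4 gives $\bar q(\psi_h)=\max_{P\in\mathcal T}R_P(h)$. The risk is bilinear in $h$ and $[P]_k$. The finite-dimensional minimax theorem thus supplies a finitely supported probability measure $\mu_k$ on $\mathcal T$ such that
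$$\int R_P(h)\,d\mu_k(P)\ge v_k\qquad\text{for all }h\in\mathcal H_k.\tag{5}$$
Since $\mathcal T$ is compact, a subsequence of $(\mu_k)$ converges weakly to some $\mu$. Put $P_\mu=\int P\,d\mu(P)$. For $h\in\bigcup_j\mathcal H_j$, the map $P\mapsto R_P(h)$ is continuous, so (5) gives $R_{P_\mu}(h)\ge v_\infty$.

By martingale convergence, every measurable classifier on the completed space is the $L^1(P_\mu)$-limit of its averages over the cells of $\mathbf X$. So the last inequality holds for all such classifiers. Given any classifier $h$ on $\Omega_{\mathbf X}$, apply it to $h\circ\rho_1$ and use Lemma 4:
$$v_\infty\le\int R_P(h\circ\rho_1)\,d\mu(P)\le\bar q(\psi_h).$$
Hence $v_\infty=\bar v$.

**Part (a).** Inequality (4) holds simultaneously for all $\psi_h$. On its event,
$$\bar q(\psi_{\hat h_n})\le\hat v_n\le\min_{h\in\mathcal H_{m_n}}\Phi_{m_n}(\mathbb P,2r_n;\psi_h).$$
The right side is nonrandom. Fix $k$ and insert a classifier in $\mathcal H_k$ that attains $v_k$. Its loss satisfies (A2), so by Theorem 1(b) the upper limit of the right side is at most $v_k$. Let $k\to\infty$.

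**Part (b).** We may replace $T$ by $\min(T,1)$. A change in the target law alters every risk by at most its total variation. So, as in Appendix C.2, the guarantee extends to the systems of Lemma 2. For each of them,
$$\mathbb E\,T\ge\mathbb E\,R_{P^*}(h_D)-\alpha .\tag{6}$$

Fix $\varepsilon>0$. Choose $m$ so that the histogram of each $[P^i]_m$ is within $\varepsilon/(Kn)$ of $P^i$. Draw $P$ from $\mu_m$. By Lemmas 4 and 1, the tuple $([\mathbb P]_m,[P]_m)$ lies in $\mathcal Q_m$. Apply Lemma 2 to it with $J=Kn+1$, which accounts for the training data and one target test point. Average (6) over $P$ and $\sigma$.

By Lemma 2(ii), up to total variation $\varepsilon$, the training data are drawn from the source histograms. Independently of them, the test point is drawn from the histogram of $\int[P]_m\,d\mu_m(P)$.

Under a histogram, any classifier has the same risk as its $\lambda$-average over the cells of $\mathbf X$, and this average belongs to $\mathcal H_m$. By (5), the averaged right side of (6) is therefore at least $v_m-\varepsilon-\alpha$. The averaged left side is at most $\mathbb E_{\mathbb P}T+2\varepsilon$. Since $v_m\ge\bar v$, letting $\varepsilon\downarrow0$ completes the proof. ∎

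## D Limitations

The results are theoretical, and we report no experiments. Program (1) is finite but nonconvex, and its size is at least exponential in the number of variables. Any upper bound on its value remains a valid certificate, whereas a local maximum need not be one.

For continuous variables we prove convergence without a rate. When continuous variables have children, we determine the best certifiable bound $\bar q$, but we give no general method for computing the possibly smaller population quantity $q$. All guarantees assume that the selection diagram is correct.
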